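\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ce}{c_{\mathrm e}}
\newcommand{\cs}{c_{\mathrm s}}

\title{\textbf{How Many Experiments and How Many Samples?\\ Minimax Rates for Learning a Shared Hypothesis on a Budget}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a learner that pays for every experiment it sets up and for every sample it collects, and that is evaluated on a new experiment from the same population. We determine the minimax excess risk up to universal constants, for every fat-shattering profile, every budget and every degree of disagreement between the experiments. Let $\gamma_k$ bound the margin at which the loss class shatters $k$ points. If the experiments share an optimal hypothesis, the rate for $m$ experiments and $N$ samples in total is
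\[
\frac1m\sum_{k=1}^m\gamma_k\log\frac{em}{k}+\frac1{\sqrt N}\sum_{k=1}^N\frac{\gamma_k}{\sqrt k}.
\]
Empirical risk minimization attains it, and sequential sampling cannot improve it. For VC dimension $d\ge2$ the rate is $\frac dm\log\frac{em}d+\sqrt{d/N}$. Unlike in PAC learning, the logarithm is necessary even for improper learners. It disappears when the shared hypothesis is the Bayes classifier. The upper bounds rest on a sharp relative deviation inequality for real-valued classes.
\end{abstract}

\section{Introduction}

A hypothesis is often fitted to a few experiments and then used under conditions that were never tested. Setting up an experiment, such as a new strain or a new hospital, usually costs far more than taking another sample from an existing one. The experimenter therefore needs to know how much of the error can be removed with samples, and how much only with further experiments.

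Guo, Honorio and Morgan \cite{ghm} considered $m$ fixed experiments that share an optimal hypothesis. They showed that the minimizers of the combined risk are the intersection of the $m$ sets of minimizers, so that each experiment can only improve identifiability. They also bounded the excess risk on those same experiments by $O(C^{-1/2})$ for a sampling budget $C$. The first result has no rate, and the second does not use the shared optimum. This leaves open how fast the intersection shrinks, and what a shared optimum is worth in terms of budget.

Related questions have been studied in several models. Bounds for randomly drawn tasks \cite{baxter,bls} contain a term of order $m^{-1/2}$ unless the risk itself is small. Dwork, Hu and Shao \cite{dhs} characterize, up to logarithmic factors, the number of domains needed when one classifier has error below a fixed threshold on all of them. Hanneke and Kpotufe \cite{hk} and Hanneke and Xu \cite{hx} assume a shared optimum and study adaptation to one fixed target. Harding, Singh and Kandasamy \cite{hsk} divide a budget among a fixed list of sources. On the technical side, sharp relative deviation bounds are known for classes of finite pseudo-dimension \cite{lls}. For general classes, Rudelson and Vershynin \cite{rv} removed the superfluous logarithms from the additive bound. The relative bounds that we know of pass through $\ell_\infty$ covers and lose logarithmic factors \cite{abch,ab,sst}.

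In this paper the experiments are drawn from a population, and we find the minimax rate with no logarithmic gap. The answer covers every population, through a number $\eta$ that measures how far the experiments are from sharing an optimum. For example, for classes of VC dimension $d\ge2$, with cost $\ce$ per experiment and $\cs\le\ce$ per sample, the budget needed for a small excess risk $\varepsilon$ is of order
\begin{equation}\label{eq:vccost}
\ce\,\frac{d(\eta+\varepsilon)}{\varepsilon^2}\log\frac{e}{\eta+\varepsilon}+\cs\,\frac d{\varepsilon^2}.
\end{equation}
A shared optimum thus reduces the number of experiments from $d/\varepsilon^2$ to $(d/\varepsilon)\log(1/\varepsilon)$, however noisy each experiment is.

There are two main new ingredients. The first is a relative deviation inequality that is sharp for every fat-shattering profile (Theorem~\ref{th:dev}). The second is a family of experiments built from projective planes, on which no predictor avoids the logarithm in \eqref{eq:vccost}. In learning from one distribution, improper learners remove the corresponding logarithm in the realizable case \cite{hanneke}, and in the agnostic case unless the optimal error is very small \cite{hlz}.

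\section{Preliminaries}

As in \cite{ghm}, a hypothesis is identified with its loss function $h:\mathcal Z\to[0,1]$, and $\F$ is the hypothesis set. An experiment is a distribution $\D$ on $\mathcal Z$, with risk $L_\D(h)=\E_{z\sim\D}[h(z)]$. Experiments are drawn independently from an unknown population $\Pi$. Let
\[
L(h)=\E_{\D\sim\Pi}[L_\D(h)],\qquad h^*\in\argmin_{h\in\F}L(h),\qquad \Ex(h)=L(h)-L(h^*).
\]
The \emph{gap} of the population is $\E_{\D\sim\Pi}[L_\D(h^*)-\inf_{h\in\F}L_\D(h)]$. It is zero exactly when one hypothesis is optimal for almost every experiment. The optimal risks may still be large and may vary between experiments.

Given experiments $\D_1,\dots,\D_m$, let $\mathcal H_j^*=\argmin_{h\in\F}L_{\D_j}(h)$. Given $n_j$ independent samples $z_{j,i}$ from each $\D_j$, the estimator of \cite{ghm} is
\begin{equation}\label{eq:erm}
\hat h\in\argmin_{h\in\F}\hat L(h),\qquad \hat L(h)=\frac1m\sum_{j=1}^m\frac1{n_j}\sum_{i=1}^{n_j}h(z_{j,i}).
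\end{equation}
We compare it with arbitrary \emph{strategies}. At each step a strategy sets up a new experiment from $\Pi$, samples from an experiment that it has already set up, or stops and returns a member of $\F$. Its choices may be random and may depend on everything observed so far.

A real-valued class \emph{$t$-shatters} $z_1,\dots,z_k$ if there are levels $\tau_1,\dots,\tau_k$ such that, for every $I\subseteq\{1,\dots,k\}$, some member $h$ satisfies $h(z_i)\ge\tau_i+t$ for $i\in I$ and $h(z_i)\le\tau_i$ for $i\notin I$. Let $\gamma=(\gamma_k)_{k\ge1}$ be nonnegative and nonincreasing, with $\gamma_1>0$. The class has \emph{margins at most $\gamma$} if it $t$-shatters no $k$ points with $t>\gamma_k$. Equivalently, its fat-shattering dimension at each scale $t>0$ is at most
\[
v(t)=\#\{k:\gamma_k\ge t\}.
\]
Two members of such a class differ by at most $\gamma_1$ at every point. Classification with VC dimension $d$ corresponds to $\gamma_k=1$ for $k\le d$ and $\gamma_k=0$ for $k>d$.

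All our rates are values of one function. For integers $1\le K\le m$, let
\begin{equation}\label{eq:B}
B(K,m)=\frac1{\sqrt{Km}}\sum_{k=1}^K\gamma_k\log\frac{eK}k+\frac1{\sqrt m}\sum_{k=K+1}^m\frac{\gamma_k}{\sqrt k}.
\end{equation}
Its two extreme cases are
\[
\Psi(m)=B(m,m)=\frac1m\sum_{k=1}^m\gamma_k\log\frac{em}k,\qquad
\Phi(m)=B(1,m)=\frac1{\sqrt m}\sum_{k=1}^m\frac{\gamma_k}{\sqrt k}.
\]
For $\eta\ge0$, let $K(m,\eta)$ be the least $k\le m$ with $\Psi(k)\le\eta$, or $m$ if there is none. Put
\[
B_\eta(m)=B(K(m,\eta),m).
\]
Thus $B_0=\Psi$, and $B_\eta=\Phi$ for $\eta\ge\gamma_1$, which places no restriction on the population.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only, and $A,A_1,A_2,\dots$ denote universal constants. We write $\|u\|_0$ for the number of nonzero coordinates of $u$, and $\sigma$ for a vector of independent uniform signs. We assume that $h^*$ and $\hat h$ exist and that the usual measurability conditions hold.

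\section{Results}

We begin with the rate at which experiments improve identifiability.

\begin{theorem}\label{th:id}
If $\F$ has margins at most $\gamma$ and the gap is zero, then
\[
\E\sup\{\Ex(h):h\in\mathcal H_1^*\cap\dots\cap\mathcal H_m^*\}\lesssim\Psi(m).
\]
\end{theorem}

(See Appendix~\ref{app:erm} for the proof.)

The reason is that the excess risk of $h$ on $\D$ is a nonnegative function of $\D$, and it vanishes for $h=h^*$. At the level of experiments the problem is therefore realizable. Two lemmas turn this observation into a sharp bound. The first passes from functions of a sample to functions of an experiment. It follows from the entropy bound of \cite{rv}. For VC classes, a comparison of this kind appears in \cite{dhs}.

\begin{lemma}\label{lem:lift}
Let $\F$ be a real-valued class with margins at most $\gamma$, and let $r_k=A\max_{i\le k}\gamma_i(i/k)^{3/2}$ with $A$ large enough. Then $r$ is nonincreasing, $r_k\ge\gamma_k$, and the following hold.
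\begin{enumerate}
\item[(a)] Replacing $\gamma$ by $r$ multiplies $B(K,m)$ by at most a universal constant.
\item[(b)] For every distribution $\mu$, a subset of $\F$ whose pairwise $L_2(\mu)$ distances exceed $r_k$ has fewer than $e^{k/8}$ elements.
\item[(c)] If $|g_h(\D)-g_{h'}(\D)|\le\|h-h'\|_{L_2(\D)}$ for all $h,h',\D$, then $\{g_h:h\in\F\}$ has margins at most $2r$.
\end{enumerate}
\end{lemma}

(See Appendix~\ref{app:lift} for the proof.)

The second lemma bounds packings of sparse vectors. The margin $1/\Lambda_j$ in its statement does not depend on the sparsity $s/m$, and this lets us avoid $\ell_\infty$ covers. The lemma is a real-valued relative of the shallow packing lemma \cite{deg}. Its proof adapts the splitting and counting method of \cite{abch,mv}.

\begin{lemma}\label{lem:pack}
Let $j\ge0$ be an integer, $s>0$ and $\Lambda_j=(2j+7)2^{j+2}$. Let $U\subseteq[0,1]^m$ consist of vectors with $\|u\|_0\le s$ whose pairwise Euclidean distances exceed $2^{-j}\sqrt s$. Suppose that every set of coordinates that is $(1/\Lambda_j)$-shattered by $U$ has size at most $V$, for an integer $V\ge1$. Then
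\[
\log|U|\lesssim V\big(j+\log(2+m/s)\big).
\]
\end{lemma}

(See Appendix~\ref{app:pack} for the proof.)

We cut a nonnegative function into dyadic layers and apply Lemma~\ref{lem:pack} to each layer. This gives our main inequality.

\begin{theorem}\label{th:dev}
Let $\G$ be a class of functions with values in $[0,\gamma_1]$ and margins at most $\gamma$. Let $P_m$ be the empirical measure of $m$ independent draws from a distribution $P$. For every $1\le K\le m$,
\[
\E\sup_{g\in\G}\Big(Pg-P_mg-\frac12\sqrt{\frac Km}\,Pg\Big)_+\lesssim B(K,m).
\]
\end{theorem}

(See Appendix~\ref{app:dev} for the proof.)

For $K=1$ this is the additive bound of \cite{rv}. For $K=m$ it bounds $\E\sup_g(Pg-2P_mg)$ by a multiple of $\Psi(m)$. We now allow finite samples and a positive gap.

\begin{theorem}\label{th:erm}
Let $\F$ have margins at most $\gamma$, and let the gap be at most $\eta$. Suppose that the sample sizes, which may depend on $\D_1,\dots,\D_m$, satisfy $\sum_j1/n_j\le m^2/N$ for an integer $N\ge1$. Then
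\[
\E\,\Ex(\hat h)\lesssim B_\eta(m)+\Phi(N).
\]
Moreover, for $\delta\in(0,1)$ and $x=\log(3/\delta)$, with probability at least $1-\delta$,
\[
\Ex(\hat h)\lesssim B_\eta(m)+\Phi(N)+\sqrt{\frac{\eta x}m}+\frac xm+\sqrt{\frac xN}.
\]
\end{theorem}

(See Appendix~\ref{app:erm} for the proof.)

With $n$ samples per experiment one can take $N=mn$. The estimator needs to know neither $\gamma$ nor $\eta$. No individual experiment needs enough samples to locate its own minimizers. The next theorem shows that the bound in expectation is optimal for all values of the parameters.

\begin{theorem}\label{th:low}
For every $\gamma$ with $\gamma_1\le1$, every $\eta\ge0$ and all $m,N\ge1$, there is a finite class $\F$ with margins at most $\gamma$ and the following property. Every strategy that uses at most $m$ experiments and $N$ samples has expected excess risk
\[
\gtrsim B_\eta(m)+\Phi(N)
\]
on some population with gap at most $\eta$. There is also such a class for which the lower bound $B_\eta(m)$ holds even if the strategy is told the distributions $\D_1,\dots,\D_m$.
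\end{theorem}

(See Appendix~\ref{app:low} for the proof.)

The last sentence shows that Theorem~\ref{th:id} is sharp as well.

Finally, let each experiment cost $\ce$ and each sample cost $\cs$. Define
\[
R(C)=\sup_{\F}\ \inf_{\text{strategies}}\ \sup_\Pi\ \E\,\Ex(\text{output}).
\]
Here $\F$ has margins at most $\gamma$, the strategy never spends more than $C$, and $\Pi$ has gap at most $\eta$.

\begin{theorem}\label{th:budget}
If $\gamma_1\le1$, $\ce\ge\cs>0$ and $C\ge2\ce$, then
\[
R(C)\asymp B_\eta\big(\lfloor C/\ce\rfloor\big)+\Phi\big(\lfloor C/\cs\rfloor\big).
\]
The rate is attained by \eqref{eq:erm} with $\lfloor C/(2\ce)\rfloor$ experiments and $\lfloor\ce/\cs\rfloor$ samples from each.
\end{theorem}

\begin{proof}
Put $m=\lfloor C/\ce\rfloor$ and $N=\lfloor C/\cs\rfloor$. Theorem~\ref{th:low} gives the lower bound. The stated design is within budget. It has $m'\in[m/3,m]$ experiments and $N'\in[N/8,N]$ samples, so $\Phi(N')\le\sqrt8\,\Phi(N)$. Let $K=K(m,\eta)$. If $K\le m'$, then $B_\eta(m')=B(K,m')\le\sqrt3\,B(K,m)$. Otherwise $B_\eta(m')=\Psi(m')\le3B(K,m)$. Now apply Theorem~\ref{th:erm}.
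\end{proof}

\begin{table}[t]
\caption{Minimax Rates for $m$ Experiments and $N$ Samples. The rate is the sum of one experiment term and the sample term. The first row assumes $d\le m\le N$.}
\label{tab}
\centering
\begin{tabular}{llll}
\toprule
 & \multicolumn{2}{c}{EXPERIMENT TERM} & SAMPLE TERM\\
CLASS & any population & shared optimum & \\
\midrule
VC dimension $d$ & $\sqrt{d/m}$ & $(d/m)\log(em/d)$ & $\sqrt{d/N}$\\
$\gamma_k=k^{-1/p}$, $p<1$ & $m^{-1/2}$ & $m^{-1}\log(em)$ & $N^{-1/2}$\\
$\gamma_k=k^{-1}$ & $m^{-1/2}$ & $m^{-1}\log^2(em)$ & $N^{-1/2}$\\
$\gamma_k=k^{-1/p}$, $1<p<2$ & $m^{-1/2}$ & $m^{-1/p}$ & $N^{-1/2}$\\
$\gamma_k=k^{-1/2}$ & $m^{-1/2}\log(em)$ & $m^{-1/2}$ & $N^{-1/2}\log(eN)$\\
$\gamma_k=k^{-1/p}$, $p>2$ & $m^{-1/p}$ & $m^{-1/p}$ & $N^{-1/p}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples}

\subsection{Classes with Polynomial Fat-Shattering Dimension}

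A fat-shattering dimension of order $t^{-p}$ corresponds to $\gamma_k=k^{-1/p}$. Evaluating the sums gives Table~\ref{tab}, with constants that now depend on $p$. A shared optimum improves the exponent of $m$ exactly when $p<2$. In that range, for fixed costs and a growing budget, the set-up cost drops out of the leading term of $R(C)$, which is $\sqrt{\cs/C}$. For $p>2$, the regime of slowly decaying Rademacher complexity raised at the end of \cite{ghm}, the rate is $(\ce/C)^{1/p}$ with or without a shared optimum.

\subsection{Some Learning Problems}

\paragraph{Binary Classification.}
Here the loss is the $0$--$1$ loss, and we allow a strategy to return any classifier, whether or not it belongs to the class.

\begin{theorem}\label{th:vc}
Let $2\le d\le m\le N$, and consider strategies that use at most $m$ experiments and $N$ samples and may return any classifier.
\begin{enumerate}
\item[(a)] For the worst class of VC dimension at most $d$, and populations with gap at most $\eta\in[0,1)$, the minimax expected excess risk is of order
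\[
\sqrt{\frac{\eta d\log(e/\eta)}m}+\frac dm\log\frac{em}d+\sqrt{\frac dN}.
\]
\item[(b)] For every class of VC dimension $d$, and populations in which one member of the class is a Bayes classifier for every experiment, it is of order
\[
\frac dm+\sqrt{\frac dN}.
\]
This is attained by the majority vote of three copies of \eqref{eq:erm} trained on disjoint groups of experiments.
\end{enumerate}
\end{theorem}

(See Appendix~\ref{app:vc} for the proof.)

Inverting part (a) gives \eqref{eq:vccost}. Sharing the best classifier in a class is therefore strictly less useful than sharing the Bayes classifier. The proof of (b) carries the majority-of-three argument of \cite{maj} from samples over to experiments.

\paragraph{Linear Predictors, Two-Layer Networks and Kernels.}
With bounded inputs, the norm-constrained predictor classes in \cite{ghm} have empirical Rademacher complexity at most $a/\sqrt k$ on every $k$ points, for a class-dependent $a$. This places them in the row $\gamma_k=k^{-1/2}$ of Table~\ref{tab}. For least squares our method gives more. Let predictions and labels lie in $[-1,1]$, let the loss be $(f(x)-y)^2/4$, and let one predictor $f^*$ in the class be the regression function of every experiment. If $1\le a^2\le m$ and each experiment has $n$ samples, then
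\begin{equation}\label{eq:ls}
\E\,\Ex(\hat h)\lesssim\frac{a^2}m\log^2\frac{em}{a^2}+\frac a{\sqrt{mn}}.
\end{equation}
The covariate distributions are arbitrary. In particular, each may be supported on a subspace, as in the simulations of \cite{ghm}. The proof is in Appendix~\ref{app:ls}. We do not claim that the logarithms in \eqref{eq:ls} are sharp.

\section{Concluding Remarks}

The minimax risk splits into a term that only experiments can reduce and a term that depends only on the total number of samples. Agreement between the experiments affects the first term alone. Our lower bounds concern the worst class with given margins, and a particular class can be easier. It would be interesting to describe the VC classes that need the logarithm in Theorem~\ref{th:vc}(a), and to decide whether halfspaces are among them. Another question is the optimal design when set-up costs vary and are known before an experiment is chosen.

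\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

We use the following entropy bound \cite[Section 4]{rv}. If a class has fat-shattering dimension at most $v(\cdot)$, then every subset that is $t$-separated in some $L_2(\mu)$ has log-cardinality at most
\begin{equation}\label{eq:rv}
A_1\sum_{j\ge0}4^j\,v(16^jt/A_1).
\end{equation}
The bound for finitely supported $\mu$ extends to all $\mu$ by the law of large numbers.

\begin{proof}
Write $\bar\gamma_k=\max_{i\le k}\gamma_i(i/k)^{3/2}$. This sequence is nonincreasing and at least $\gamma_k$, and $k^{3/2}\bar\gamma_k$ is nondecreasing.

(a) We have $\gamma_ii^{3/2}\le\frac32\sum_{l\le i}\gamma_l\sqrt l$ and $\sum_{k\ge l}k^{-3/2}\le3/\sqrt l$. Hence, for nonnegative nonincreasing weights $w_k$,
\[
\sum_kw_k\bar\gamma_k\le\frac32\sum_l\gamma_l\sqrt l\sum_{k\ge l}w_kk^{-3/2}\le\frac92\sum_lw_l\gamma_l.
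\]
The weights in \eqref{eq:B} are nonincreasing.

(b) If $\gamma_l\ge2\cdot16^j\bar\gamma_i$, then $l<i$. Thus $\gamma_l(l/i)^{3/2}\le\bar\gamma_i$, which gives $l\le16^{-2j/3}i$. Since $16^{2/3}>4$, the bound \eqref{eq:rv} at $t=2A_1\bar\gamma_i$ is at most $A_2i$, for some $A_2\ge1$.

If $k\ge9A_2$, take $i=\lfloor k/(9A_2)\rfloor$. Then $A_2i<k/8$, and $2A_1\bar\gamma_i\le2A_1(18A_2)^{3/2}\bar\gamma_k\le r_k$ for large $A$. If $k<9A_2$, then $r_k\ge\gamma_1$ for large $A$, and the subset has at most one element.

(c) Suppose that $\D_1,\dots,\D_k$ are $t$-shattered, and let $\mu$ be their average. There are at least $e^{k/8}$ subsets of $\{1,\dots,k\}$ whose pairwise symmetric differences have size at least $k/4$. Any two of the corresponding hypotheses satisfy
\[
\|h-h'\|_{L_2(\mu)}^2\ge\frac1k\sum_i\big(g_h(\D_i)-g_{h'}(\D_i)\big)^2\ge t^2/4.
\]
By (b), $t/2\le r_k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pack}}\label{app:pack}

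\begin{proof}
Put $\delta=2^{-j}$, $\Lambda=\Lambda_j$ and $H=\log|U|$. The set $U$ is finite, and we may assume $|U|\ge2$. The difference of two members has at most $2s$ nonzero coordinates. Those of size at most $\delta/2$ contribute at most $\delta^2s/2$ to its squared norm. So any two members differ by more than $\delta/2$ on at least $\delta^2s/2$ coordinates.

\emph{Step 1: reducing the dimension.} Keep each coordinate independently with probability $\rho=\min\{1,64H/(\delta^2s)\}$. With positive probability:
\begin{itemize}
\item any two members differ by more than $\delta/2$ on at least $\rho\delta^2s/4$ kept coordinates;
\item every member has at most $2\rho s$ nonzero kept coordinates;
\item the number $M$ of kept coordinates is at most $4\rho m\le256Hm/(\delta^2s)$.
\end{itemize}
This is clear if $\rho=1$. Otherwise the Chernoff and Markov inequalities bound the three failure probabilities by $e^{2H-4H}$, $e^{H-64H/3}$ and $1/4$, each of which is at most $1/4$. Restrict $U$ to such a set of coordinates. Its members remain distinct.

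\emph{Step 2: splitting.} Let $T\subseteq U$ with $|T|\ge2$. We claim that there are a coordinate $i$ and a multiple $\tau$ of $1/\Lambda$ for which
\[
T_-=\{u\in T:u_i\le\tau\},\qquad T_+=\{u\in T:u_i>\tau+1/\Lambda\}
\]
are nonempty and satisfy $\sqrt{|T_-|}+\sqrt{|T_+|}\ge\sqrt{|T|}$. On squaring, we see that the inequality holds if $T\setminus(T_-\cup T_+)$ is no larger than either $T_-$ or $T_+$.

Let $X,X'$ be independent and uniform on $T$. They differ with probability at least $1/2$, so
\[
\sum_i\Pb(|X_i-X_i'|>\delta/2)\ge\frac{\rho\delta^2s}8\ge\frac{\delta^2}{16}\sum_i\Pb(X_i>0).
\]
Choose $i$ with $p=\Pb(X_i>0)>0$ and $\Pb(|X_i-X_i'|>\delta/2)\ge\delta^2p/16$. Let $\mu$ be a median of $X_i$. One of the events $X_i>\mu+\delta/4$ and $X_i<\mu-\delta/4$ has probability at least $\delta^2p/64=2^{-(2j+6)}p$. A half-open interval of length $\delta/4$ contains $2j+7$ consecutive multiples of $1/\Lambda$.

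In the first case, let $\tau$ run through the multiples in $[\mu,\mu+\delta/4)$. The values $\Pb(X_i>\tau)$ lie in $[2^{-(2j+6)}p,p]$, so two consecutive ones have ratio at most $2$. For this pair the middle part is no larger than $T_+$, and $|T_-|\ge|T|/2$.

In the second case $\mu>0$, so $p\ge1/2$. Let $\tau$ run through the multiples in $[\mu-\delta/4,\mu)$. The values $\Pb(X_i\le\tau)$ lie in $[2^{-(2j+6)}p,p]$, so again two consecutive ones have ratio at most $2$. Now the middle part is no larger than $T_-$, and $|T_+|\ge|T|/2$. This proves the claim.

\emph{Step 3: counting.} A pattern is a set of coordinates with a level in $\{0,1/\Lambda,\dots,(\Lambda-1)/\Lambda\}$ for each. Let $\Sigma(T)$ count the patterns that $T$ shatters with margin $1/\Lambda$, including the empty pattern.

A pattern shattered by $T_-$ can use coordinate $i$ only at a level below $\tau$. One shattered by $T_+$ can use it only at a level above $\tau$. So a pattern shattered by both omits $i$, and its extension by $(i,\tau)$ is shattered by $T$ but by neither part. Therefore $\Sigma(T)\ge\Sigma(T_-)+\Sigma(T_+)$. By induction, $\Sigma(T)\ge\sqrt{|T|}$. It follows that
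\[
e^{H/2}\le\sum_{l\le V}\frac{(M\Lambda)^l}{l!}\le\Big(e+\frac{eM\Lambda}V\Big)^V.
\]
With $y=H/V$ and the bound on $M$, this gives
\[
y\le2\log(1+y)+2\log\Big(e+\frac{256e\Lambda m}{\delta^2s}\Big).
\]
Hence $y\lesssim j+\log(2+m/s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:dev}}\label{app:dev}

Ordinary chaining reduces the class to at most $e^K$ functions (Lemma~\ref{lem:chain}). We then treat those functions layer by layer (Lemma~\ref{lem:layer}).

\begin{lemma}\label{lem:chain}
Let $\F$ have margins at most $\gamma$, and let $1\le K\le N$. Fix finitely many points $z_i$ and weights $w_i\ge0$ with $\sum_iw_i=1$ and $\sum_iw_i^2\le1/N$. There is a map $\pi:\F\to\F$ with fewer than $e^{K/8}$ values such that
\[
\sup_h\sum_iw_i|h-\pi h|(z_i)\le2r_K,\qquad
\E\sup_h\sum_iw_i\sigma_i(h-\pi h)(z_i)\lesssim B(K,N).
\]
In particular, $\E\sup_h\sum_iw_i\sigma_ih(z_i)\lesssim\Phi(N)$.
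\end{lemma}

\begin{proof}
Let $\mu$ give $z_i$ the mass $\frac12(w_i+w_i^2/\|w\|_2^2)$. By Lemma~\ref{lem:lift}(b), for every $k$ there is a map $\pi_k:\F\to\F$ with fewer than $e^{k/8}$ values and $\|h-\pi_kh\|_{L_2(\mu)}\le r_k$. Hence $\sum_iw_i|h-\pi_kh|(z_i)\le2r_k$. Take $\pi=\pi_K$.

There are at most $e^{3k/8}$ differences $f=\pi_{2k}h-\pi_kh$, and each satisfies $\sum_iw_i^2f(z_i)^2\le8r_k^2/N$. So the expected maximum of $\sum_iw_i\sigma_if(z_i)$ is $\lesssim r_k\sqrt{k/N}$. We chain through $k=K,2K,4K,\dots$ until $k\ge N$. The expectation in the lemma is then at most a constant times
\[
r_N+\sum_{k=2^lK<N}r_k\sqrt{\frac kN}\ \lesssim\ \frac1{\sqrt{KN}}\sum_{k\le K}r_k+\frac1{\sqrt N}\sum_{K<k\le N}\frac{r_k}{\sqrt k}\ \lesssim\ B(K,N).
\]
Here we used the monotonicity of $r$ and Lemma~\ref{lem:lift}(a). For $K=1$ the map $\pi$ is constant, which gives the last claim.
\end{proof}

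Let $\psi(y)=y\log(e/y)$ for $0\le y\le1$, and $\psi(y)=1$ for $1<y\le\infty$. This function is nondecreasing and concave.

\begin{lemma}\label{lem:layer}
Let $1\le K\le m$, $\lambda=\frac18\sqrt{K/m}$ and $J=\lceil\log_2(16/\lambda)\rceil$. Let $U\subseteq[0,1]^m$, and suppose that $|U|\le e^K$ or $K=m$. Let $V_j\in\{1,2,\dots,\infty\}$ bound the size of the sets that are $(1/\Lambda_j)$-shattered by $U$. Then
\[
\E\sup_{u\in U}\big(\langle\sigma,u\rangle-\lambda\|u\|_0\big)_+\lesssim\sqrt{Km}\,\phi,
\qquad\text{where }\phi=\sum_{j=0}^J(j+1)2^{-3j/2}\psi(V_j/K).
\]
\end{lemma}

\begin{proof}
We may assume $V_j\le m$. Note that $K\psi(V_j/K)\ge1$, and so $K\phi\ge1$. Fix $s\ge m\phi$. Let $U_s=\{u\in U:\|u\|_0\le s\}$ and $X_s=\sup_{u\in U_s\cup\{0\}}\langle\sigma,u\rangle$. If $U_s$ is empty, then $X_s=0$. Otherwise let $H_j$ be the largest log-cardinality of a subset of $U_s$ whose pairwise distances exceed $2^{-j}\sqrt s$. For $j\le J$ we have
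\[
1+H_j\lesssim(j+1)K\psi(V_j/K).
\]
Indeed, if $V_j\le K$, then $m/s\le1/\phi\le2^{3j/2}K/V_j$, and Lemma~\ref{lem:pack} gives the bound. If $V_j>K$, then $K<m$ and $H_j\le\log|U|\le K$.

Chain from $0$ through nets of $U_s$ with radii $2^{-j}\sqrt s$, for $j=0,\dots,J$. The last remainder has at most $2s$ nonzero coordinates, so its $\ell_1$ norm is at most $\sqrt2\,2^{-J}s\le\lambda s/8$. By the Cauchy--Schwarz inequality,
\[
\E X_s\le\frac{\lambda s}8+A_3\sqrt s\sum_{j=0}^J2^{-j}\sqrt{1+H_j}\le\frac{\lambda s}8+A_4\sqrt{sK\phi}.
\]
Hence $\E X_s\le\lambda s/4$ for all $s\ge s_0=A_5m\phi$, where $A_5\ge64$ is large enough. Note that $\lambda^2s_0\ge1$.

The variable $X_s$ is a convex $\sqrt s$-Lipschitz function of $\sigma$. So $\Pb(X_s>\E X_s+y)\le e^{-y^2/(8s)}$ \cite[Theorem 6.10]{blm}. For $s\ge s_0$ this gives
\[
\E(X_s-\lambda s/2)_+\le\int_{\lambda s/4}^\infty e^{-y^2/(8s)}\,dy\le\frac{16}\lambda e^{-\lambda^2s/128}.
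\]
Every $u$ has either $\|u\|_0\le s_0$, or $s/2<\|u\|_0\le s$ for some $s=2^is_0$ with $i\ge1$. The expectation in the lemma is therefore at most
\[
\frac{\lambda s_0}4+\frac{16}\lambda\sum_{i\ge1}e^{-2^i/128}\lesssim\lambda s_0\lesssim\sqrt{Km}\,\phi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dev}]
Let $\lambda=\frac18\sqrt{K/m}$, and let $Z$ be the supremum in the theorem. For an independent copy $P_m'$ of $P_m$,
\[
(1-4\lambda)P_m'-P_m=(1-2\lambda)(P_m'-P_m)-2\lambda(P_m'+P_m).
\]
We symmetrize over $\G\cup\{0\}$ and keep the negative term, as for offset Rademacher complexities \cite{lrs}. This gives
\begin{equation}\label{eq:sym}
\E Z\le\frac2m\,\E\sup_{g\in\G}\big(\langle\sigma,g\rangle-2\lambda\|g\|_1\big)_+,
\end{equation}
where $g$ now denotes its vector of values on the $m$ draws. Fix the draws.

Apply Lemma~\ref{lem:chain} with equal weights and $N=m$. Replacing each $g$ by $\pi g$ changes the right side of \eqref{eq:sym} by an amount $\lesssim B(K,m)+\lambda r_K$. By Lemma~\ref{lem:lift}(a), $\lambda r_K\lesssim B(K,m)$. So we may assume $|\G|\le e^K$.

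For $l\ge1$, put $t_l=2^{-l}\gamma_1$ and define, coordinatewise,
\[
u_l(g)=\min\{1,(g-t_l)_+/t_l\}.
\]
The intervals $(t_l,2t_l]$ partition $(0,\gamma_1]$, so $g=\sum_lt_lu_l(g)$. Also $\sum_{l:t_l<y}t_l\le2y$ for $y\ge0$, so $\sum_lt_l\|u_l(g)\|_0\le2\|g\|_1$. Therefore
\begin{equation}\label{eq:layers}
\langle\sigma,g\rangle-2\lambda\|g\|_1\le\sum_{l\ge1}t_l\big(\langle\sigma,u_l(g)\rangle-\lambda\|u_l(g)\|_0\big).
\end{equation}
A set that is $(1/\Lambda_j)$-shattered by $u_l(\G)$ is $(t_l/\Lambda_j)$-shattered by $\G$. So Lemma~\ref{lem:layer} applies to $u_l(\G)$ with $V_j=v(t_l/\Lambda_j)\ge1$. The right side of \eqref{eq:sym} is thus at most a constant times
\begin{equation}\label{eq:double}
\sqrt{\frac Km}\sum_{j\ge0}(j+1)2^{-3j/2}\sum_{l\ge1}t_l\,\psi\big(v(t_l/\Lambda_j)/K\big).
\end{equation}
By monotonicity, the inner sum is at most $2\Lambda_j\int_0^\infty\psi(v(t)/K)\,dt$. Moreover,
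\[
\psi(v(t)/K)\le\frac1K\sum_{k=1}^K\mathbf 1\{t\le\gamma_k\}\log\frac{eK}k,
\]
so the integral is at most $\Psi(K)$. Finally, $\sum_j(j+1)2^{-3j/2}\Lambda_j<\infty$. Hence \eqref{eq:double} is $\lesssim\sqrt{K/m}\,\Psi(K)\le B(K,m)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:id} and \ref{th:erm}}\label{app:erm}

\begin{proof}
Let $P=\Pi$, let $P_m$ be the empirical measure of the experiments, and put
\[
g_h(\D)=L_\D(h)-\inf_{h'\in\F}L_\D(h')\in[0,\min\{1,\gamma_1\}].
\]
Let $K=K(m,\eta)$, $\epsilon=\frac12\sqrt{K/m}$ and $Z=\sup_h((P-P_m)g_h-\epsilon Pg_h)_+$. By Lemma~\ref{lem:lift}(c), Theorem~\ref{th:dev} applies with the sequence $2r$. By Lemma~\ref{lem:lift}(a), $\E Z\lesssim B(K,m)$.

If $\eta=0$, then $K=m$ and $Pg_h=\Ex(h)$. Every $h\in\bigcap_j\mathcal H_j^*$ has $P_mg_h=0$, so $\Ex(h)\le2Z$. This proves Theorem~\ref{th:id}.

In general, the gap $\eta_0=Pg_{h^*}$ is at most $2\Psi(K)$. If $K=1$, this holds because $\eta_0\le\gamma_1=\Psi(1)$. If $K\ge2$, then $\eta<\Psi(K-1)\le2\Psi(K)$, since $k\Psi(k)$ is nondecreasing. Hence $\epsilon\eta_0\le B(K,m)$.

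Let $\bar L=\frac1m\sum_jL_{\D_j}$ and $W=\sup_h[(\bar L-\hat L)(h)-(\bar L-\hat L)(h^*)]$. Condition on the experiments, symmetrize, and apply Lemma~\ref{lem:chain} with weight $1/(mn_j)$ on $z_{j,i}$. This gives $\E[W\mid\D_1,\dots,\D_m]\lesssim\Phi(N)$. Since $\hat L(\hat h)\le\hat L(h^*)$, we have $P_m(g_{\hat h}-g_{h^*})\le W$. Thus
\begin{equation}\label{eq:basic}
\Ex(\hat h)\le(P-P_m)g_{\hat h}+(P_m-P)g_{h^*}+W.
\end{equation}
The first term is at most $Z+\epsilon(\eta_0+\Ex(\hat h))$, and the second has mean zero. As $\epsilon\le1/2$,
\begin{equation}\label{eq:exp}
\E\,\Ex(\hat h)\le2(\E Z+\epsilon\eta_0+\E W)\lesssim B(K,m)+\Phi(N).
\end{equation}

For the tail bound, let $\rho=\eta_0+A_6(\E Z+x/m)$. Let $S$ be the supremum of $(P-P_m)(\theta g_h)$ over all $h$ and $\theta\in[0,1]$ with $\theta Pg_h\le\rho$. These functions lie in $[0,1]$ and have variance at most $\rho$, and $S\le\epsilon\rho+Z$. By Bousquet's inequality \cite[Theorem 12.5]{blm}, with probability at least $1-e^{-x}$,
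\[
S\le\frac54\E S+\sqrt{\frac{2\rho x}m}+\frac{5x}m\le\zeta:=\frac54(\epsilon\rho+\E Z)+\sqrt{\frac{2\rho x}m}+\frac{5x}m.
\]
For large $A_6$ we have $\zeta\le\frac34\rho$. Also $\zeta\lesssim B(K,m)+\sqrt{\eta x/m}+x/m$. On this event, rescaling $g_{\hat h}$ gives
\[
(P-P_m)g_{\hat h}\le\zeta\max\{1,Pg_{\hat h}/\rho\}\le\zeta+\tfrac34\Ex(\hat h).
\]
Bernstein's inequality gives $(P_m-P)g_{h^*}\lesssim\sqrt{\eta x/m}+x/m$. McDiarmid's inequality, applied conditionally on the experiments, gives $W\lesssim\Phi(N)+\sqrt{x/N}$. Each of these two bounds fails with probability at most $e^{-x}=\delta/3$. Substituting the three bounds in \eqref{eq:basic} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:low}}\label{app:low}

\begin{proof}
Let $K=K(m,\eta)$. Then either $K=m$ or $\Psi(K)\le\eta$. The rate is a sum of four parts:
\[
\frac1{\sqrt{Km}}\sum_{k=2}^K\gamma_k\log\frac{eK}k,\qquad
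\frac{\gamma_1\log(eK)}{\sqrt{Km}},\qquad
\Phi(N),\qquad
\frac1{\sqrt m}\sum_{k=K+1}^m\frac{\gamma_k}{\sqrt k}.
\]
It suffices to give a class for each part and to use the class for the largest. For Parts 1, 2 and 4 we reveal the $m$ distributions to the learner, which can then simulate any strategy.

\medskip\noindent\emph{Part 1: the class.} For $b=1,\dots,K$, let $q_b$ be the power of two in $[128(K/b)^{1/6},256(K/b)^{1/6})$, and put
\[
\alpha_b=\gamma_{2b},\qquad\kappa=2^{-27},\qquad\theta_b=\frac{\kappa\log q_b}K,\qquad\beta=\sqrt{K/m}.
\]
Discard the indices with $\alpha_b=0$. The input space is the disjoint union of a point $x_0$ and, for each $b$, a projective plane of order $q_b$. Recall that a plane of order $q$ has $Q=q^2+q+1$ points and $Q$ lines. Each line has $q+1$ points and each point lies on $q+1$ lines. Two points lie on exactly one line, and two lines meet in exactly one point.

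A predictor in the class chooses one line in each plane. It equals $\alpha_b$ on the chosen line of plane $b$, and $0$ at all other points. Labels lie in $\{0,\alpha_b\}$ on plane $b$, the label of $x_0$ is $0$, and the loss is $|f(x)-y|$.

Lines cannot shatter three points. So a shattered set of size $k$ has at most two points in each plane, and it meets a plane with $b\ge k/2$. Its margin is then at most $\alpha_b\le\gamma_k$, as required.

\medskip\noindent\emph{Part 1: the populations.} For a line $\ell$ of plane $b$, define the experiment $\D_{b,\ell}$ as follows. With probability $1/2$ it returns a uniform point of $\ell$ with label $0$. Otherwise it returns a uniform point of the plane with label $\alpha_b$. Let $\D_0$ be the point mass at $(x_0,0)$.

Choose hidden lines $\ell_b$ independently and uniformly. The population gives $\D_{b,\ell}$ probability $\theta_b$ if $\ell\ne\ell_b$, and $(1-\beta)\theta_b$ if $\ell=\ell_b$. The remaining mass goes to $\D_0$. It is at least $1/2$, because
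\[
\sum_b(q_b^2+q_b+1)\theta_b\le\frac{2\kappa}K\sum_bq_b^3\le\frac{2^{25}\kappa}K\sum_{b=1}^K\sqrt{K/b}\le\frac12.
\]

We allow the learner to return any real function $f$. Setting $f(x_0)=0$ and clipping $f$ to $[0,\alpha_b]$ on plane $b$ can only reduce the loss. So write $f=\alpha_b\varphi_b$ on plane $b$, with $\varphi_b$ taking values in $[0,1]$. Let $\Delta_\ell(\varphi)$ be the average of $\varphi$ on $\ell$ minus its average on the plane. Then
\[
L_{\D_{b,\ell}}(f)=\frac{\alpha_b}2\big(1+\Delta_\ell(\varphi_b)\big),\qquad\sum_\ell\Delta_\ell(\varphi_b)=0.
\]
Consequently, up to a term that does not depend on $f$,
\begin{equation}\label{eq:planerisk}
L(f)=-\frac\beta2\sum_b\alpha_b\theta_b\,\Delta_{\ell_b}(\varphi_b).
\end{equation}

For the indicator of a line $\ell'$, the value $\Delta_\ell$ is $q^2/Q$ if $\ell'=\ell$. It equals the smaller number $\frac1{q+1}-\frac{q+1}Q$ for every $\ell'\ne\ell$. So the predictor of the hidden lines minimizes $L$ over the class. It is also optimal for $\D_0$ and for every $\D_{b,\ell}$ with $\ell\ne\ell_b$. The gap is therefore at most $(1-\beta)\sum_b\alpha_b\theta_b$. This is zero if $K=m$. Otherwise it is at most $\Psi(K)\le\eta$, since $\kappa\log q_b\le\log(eK/b)$.

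\medskip\noindent\emph{Part 1: the information bound.} Fix $b$, write $q=q_b$, and condition on the other hidden lines. The line--point incidence matrix $M$ satisfies $M^\top M=qI+\mathbf 1\mathbf 1^\top$. Hence, for every $\varphi$ with values in $[0,1]$ and average $\bar\varphi$,
\[
\sum_\ell\Delta_\ell(\varphi)^2=\frac q{(q+1)^2}\sum_x(\varphi(x)-\bar\varphi)^2\le\frac q4.
\]
Thus at most $4q$ lines have $\Delta_\ell(\varphi)>1/4$. This is the step that controls predictors outside the class.

Let $\mathcal A$ be the event that the output satisfies $\Delta_{\ell_b}(\varphi_b)>1/4$. Define a reference law $\Pb_0$ under which $\ell_b$ is still uniform, but every $\D_{b,\ell}$ has probability $\theta_b$, the extra mass being taken from $\D_0$. Under $\Pb_0$ the output is independent of $\ell_b$, so $\Pb_0(\mathcal A)\le4q/Q\le4/q$. Bounding the Kullback--Leibler divergence of each draw by its $\chi^2$ divergence gives
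\[
\mathrm{KL}(\Pb\,\|\,\Pb_0)\le m(\beta^2\theta_b+2\beta^2\theta_b^2)\le2\kappa\log q.
\]
By data processing, $\Pb(\mathcal A)\log(1/\Pb_0(\mathcal A))\le\mathrm{KL}(\Pb\,\|\,\Pb_0)+\log2$. Since $q\ge128$,
\begin{equation}\label{eq:fano}
\Pb(\mathcal A)\le\frac{2\kappa\log q+\log2}{\log(q/4)}\le\frac14.
\end{equation}
Hence $\E\Delta_{\ell_b}(\varphi_b)\le1/2$, whereas the hidden line attains $q^2/Q\ge0.99$. By \eqref{eq:planerisk}, the excess risk averaged over the hidden lines is at least
\begin{equation}\label{eq:planebound}
\frac\beta5\sum_b\alpha_b\theta_b\ge\frac\kappa{30\sqrt{Km}}\sum_{b=1}^K\gamma_{2b}\log\frac{eK}b\ge\frac\kappa{60\sqrt{Km}}\sum_{k=2}^K\gamma_k\log\frac{eK}k.
\end{equation}

\medskip\noindent\emph{Part 2.} We use singletons, the standard hard class for proper learners (see \cite{bhmz}). With $q_1$, $\theta_1$ and $\beta$ as above, let $\mathcal Z=\{0,\dots,q_1\}$ and $h_i=\gamma_1\mathbf 1_{\{i\}}$ for $1\le i\le q_1$. No two points are shattered.

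The point mass at $i\ge1$ has probability $\theta_1$, except at one uniformly chosen hidden index, where it has probability $(1-\beta)\theta_1$. The rest goes to the point mass at $0$. The gap is $(1-\beta)\theta_1\gamma_1\le\eta$. The calculation leading to \eqref{eq:fano} shows that the hidden index is returned with probability at most $1/4$. Every other index has excess risk $\beta\theta_1\gamma_1\gtrsim\gamma_1\log(eK)/\sqrt{Km}$.

\medskip\noindent\emph{Part 3.} Let $I=\lfloor\log_2N\rfloor$. Put $a_i=\gamma_{2^{i+1}-1}$ for $0\le i\le I$, $a_{I+1}=0$ and $w_i=a_i-a_{i+1}$. A sample is $z=(x_i,y_i)_{i=0}^I$, with $x_i\in\{1,\dots,2^i\}$ and $y_i\in\{\pm1\}$. For each array of signs $\omega=(\omega_{i,x})$, let
\[
h_\omega(z)=\sum_{i=0}^Iw_i\,\frac{1-y_i\omega_{i,x_i}}2\in[0,\gamma_1].
\]

We check the margins. Suppose that $z_1,\dots,z_k$ are $t$-shattered, and let $i=\min\{\lfloor\log_2k\rfloor,I+1\}$. The difference of two hypotheses is a sum of two functions. The terms with index below $i$ give a member of a fixed linear space of dimension at most $2^i-1<k$. The other terms give a function bounded by $a_i\le\gamma_k$. Choose $\xi\in\mathbb R^k$ with $\|\xi\|_1=1$ that annihilates this linear space on $z_1,\dots,z_k$. Let $h$ and $h'$ realize the sign pattern of $\xi$ and its opposite. Then $t\le\sum_l\xi_l(h-h')(z_l)\le a_i\le\gamma_k$.

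Under $\D_\omega$, the pairs $(x_i,y_i)$ are independent and $x_i$ is uniform. The label $y_i$ equals $\omega_{i,x_i}$ with probability $(1+\rho_i)/2$, where $\rho_i=\frac14\sqrt{2^i/N}$. Let the population consist of $\D_\omega$ alone. The gap is zero, and a strategy sees at most $N$ independent samples from $\D_\omega$.

Each wrong sign in group $i$ adds $w_i\rho_i2^{-i}$ to the excess risk. If two arrays differ only in that sign, the laws of $N$ samples have divergence at most $3N2^{-i}\rho_i^2=3/16$. By Pinsker's inequality their total variation distance is less than $1/3$. So for uniform $\omega$, every sign is wrong with probability at least $1/3$. The average excess risk is therefore at least
\[
\frac1{12\sqrt N}\sum_{i=0}^Iw_i2^{i/2}\ge\frac1{48\sqrt N}\sum_{i=0}^Ia_i2^{i/2}\ge\frac{\Phi(N)}{96}.
\]
The first inequality uses $\sum_{l\le i}2^{l/2}\le4\cdot2^{i/2}$. The second groups the terms of $\Phi(N)$ into the blocks $2^{i+1}-1\le k\le2^{i+2}-2$.

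\medskip\noindent\emph{Part 4.} We may assume $K<m$. Use the class of Part 3 with $m$ in place of $N$ and $\min\{\gamma_k,\gamma_K\}$ in place of $\gamma_k$. Let an experiment be the point mass at a random $z\sim\D_\omega$. All losses lie in $[0,\gamma_K]$, so the gap is at most $\gamma_K\le\Psi(K)\le\eta$. The population risk is $L_{\D_\omega}$, and the $m$ experiments amount to $m$ samples from $\D_\omega$. Part 3 then gives the lower bound $\frac1{96\sqrt m}\sum_{k=K+1}^m\gamma_k/\sqrt k$.
\end{proof}

\subsection{Proofs of Example Statements}

\subsubsection{Binary Classification}\label{app:vc}

\begin{proof}[Proof of Theorem~\ref{th:vc}(a)]
Take $\gamma_k=\mathbf 1\{k\le d\}$. Then $\Phi(N)\asymp\sqrt{d/N}$. Also $\Psi(k)\ge1$ for $k\le d$, and $\Psi(k)\asymp\frac dk\log\frac{ek}d$ for $k\ge d$. So $K=K(m,\eta)$ satisfies
\[
K\ge d,\qquad K\asymp\min\Big\{m,\frac d\eta\log\frac e\eta\Big\},\qquad B_\eta(m)\asymp\frac d{\sqrt{Km}}\log\frac{eK}d.
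\]
Up to a constant, the last expression is decreasing in $K\ge d$. It is thus comparable to the sum of its values at $m$ and at $\frac d\eta\log\frac e\eta$. These are the first two terms of the stated rate. Theorem~\ref{th:erm} with $n_j=\lfloor N/m\rfloor$ gives the upper bound.

For this $\gamma$, Part 1 of Appendix~\ref{app:low} is a binary classification problem of VC dimension at most $d$, and its proof allows any output. Since $\gamma_2=\gamma_1$, the middle expression in \eqref{eq:planebound} is $\gtrsim B_\eta(m)$. In Part 3 exactly one weight $w_i$ is nonzero. The class there consists of all classifiers on $2^i\le d$ points, so that bound also allows any output.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:vc}(b)]
The lower bounds are the classical ones \cite[Chapter 14]{dgl}. The bound $d/m$ comes from experiments that are correctly labeled point masses. The bound $\sqrt{d/N}$ comes from one noisy experiment on a shattered set.

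For the upper bound we may assume $m\ge3$. Changing constants, it is enough to treat three groups of $m$ experiments, with $n$ samples per experiment. Put $\xi=d/m+\sqrt{d/(mn)}$. Let $f^*$ be the shared Bayes classifier, and define
\[
\nu_\D(R)=\D(x\in R,\,y=f^*(x))-\D(x\in R,\,y\ne f^*(x)),\qquad\nu=\E_{\D\sim\Pi}[\nu_\D].
\]
These are nonnegative measures of mass at most one. Every classifier $f$ has excess risk $\nu_\D(f\ne f^*)$ on $\D$.

Fix a set $R$ of inputs, and let $g_f(\D)=\nu_\D(R\cap\{f\ne f^*\})$ for $f$ in the class. We claim that
\begin{equation}\label{eq:local}
\E\sup_f(Pg_f-3P_mg_f)\lesssim\frac dm\log\Big(e+\frac{m\nu(R)}d\Big).
\end{equation}
Add $m$ ghost experiments and condition on the $m$ unordered pairs. View $g_f$ as a vector in $[0,1]^{2m}$. Let $Y_f$ be the sum obtained by choosing one entry uniformly from each pair. The left side of \eqref{eq:local} is at most $\frac1m\E\sup_f(\|g_f\|_1-4Y_f)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E\exp(\|g_f\|_1/4-Y_f)\le1$ for each $f$.

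Let $M$ be the sum of $\nu_\D(R)$ over the $2m$ experiments. Under any distribution, a class of VC dimension $d$ has an $L_1$ net of radius $t$ and log-cardinality $\lesssim d\log(e+1/t)$ \cite{haussler}. Apply this to the normalized sum of the measures $\nu_\D$ restricted to $R$. It gives an $\ell_1$ net of the vectors $g_f$ with radius $d$ and log-cardinality $\lesssim d\log(e+M/d)$. The exponential moment bound over this net gives $\E\sup_f(\|g_f\|_1-4Y_f)\lesssim d\log(e+M/d)$. Now \eqref{eq:local} follows from Jensen's inequality and $\E M=2m\nu(R)$.

Let $\hat f$ be the output on one group, and let $p(x)=\Pb(\hat f(x)\ne f^*(x))$. With $W$ as in Appendix~\ref{app:erm}, we have $P_mg_{\hat f}\le W$ and $\E W\lesssim\sqrt{d/(mn)}$. So \eqref{eq:local} yields
\[
\int_Rp\,d\nu\lesssim\xi\log\big(e+\nu(R)/\xi\big).
\]
For $R_i=\{2^{-i}<p\le2^{1-i}\}$ with $i\ge1$, the left side is at least $2^{-i}\nu(R_i)$. Hence $\nu(R_i)\lesssim i2^i\xi$. The majority of three independent copies disagrees with $f^*$ at $x$ with probability at most $3p(x)^2$. Its expected excess risk is therefore at most
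\[
3\int p^2\,d\nu\le3\sum_{i\ge1}4^{1-i}\nu(R_i)\lesssim\xi.\qedhere
\]
\end{proof}

\subsubsection{Least Squares}\label{app:ls}

\begin{proof}[Proof of \eqref{eq:ls}]
On $k$ points that are $t$-shattered, the empirical Rademacher complexity is at least $t/2$. So the predictor class has margins at most $2a/\sqrt k$, and $r_k\lesssim a/\sqrt k$ in Lemma~\ref{lem:lift}.

The excess risk of $f$ on $\D$ is $g_f(\D)=\frac14\|f-f^*\|^2_{L_2(\D)}\in[0,1]$. Use the layers of Appendix~\ref{app:dev} with $t_l=2^{-l}$. The map $f\mapsto u_l(g_f(\D))$ is $\sqrt{2/t_l}$-Lipschitz in $L_2(\D)$. By Lemma~\ref{lem:lift}(c), layer $l$ has margins $\lesssim a/\sqrt{kt_l}$.

Apply Lemma~\ref{lem:layer} with $K=m$. Then $J=7$, and we can take $V_j\lesssim a^2/t_l$ for all $j\le J$. By \eqref{eq:sym} and \eqref{eq:layers},
\[
\E Z\lesssim\sum_{l\ge1}t_l\,\psi\Big(\frac{a^2}{mt_l}\Big)\lesssim\frac{a^2}m\log^2\frac{em}{a^2}.
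\]
The loss is $1$-Lipschitz in the prediction, so symmetrization and contraction give $\E W\le2a/\sqrt{mn}$. The first inequality in \eqref{eq:exp}, with $\eta_0=0$, proves the claim.
\end{proof}

\end{document}
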